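# Tight Sample Complexity of Short-Horizon Latent MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic latent multi-armed bandit, one of $M$ bandits with $A$ arms is drawn at the start of each episode and played for $H$ steps without being revealed. Kwon, Efroni, Caramanis and Mannor learn an $\epsilon$-optimal policy from $\mathrm{poly}(A)+M^{O(H)}$ episodes for fixed $H$, and leave the lower bound open. We determine the minimax rate, for many arms and high accuracy, at every fixed horizon $H\ge3$ other than 4 and 6. It is
$$\tilde\Theta\big(A\,M^{(H-1)/\lfloor H/2\rfloor}/\epsilon^2\big).$$
The exponent of $M$ is thus $2$ at odd horizons and $2-2/H$ at even ones, although the model has only $O(MA)$ parameters. The lower bound hides a parity among arms of limited independence. The matching algorithms correct a plug-in estimate of the moments with a small set of tests, whose size at even horizons is controlled by the quantum Shearer inequality.

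## 1 Introduction

A service that meets each user for only a few interactions cannot learn much about any one of them. It can, however, learn from earlier users how best to spend those interactions. The latent multi-armed bandit (LMAB) of Kwon et al. [1] models this situation. Each user has one of $M$ hidden types, called contexts, and the goal is a near-optimal history-dependent policy for an episode of $H$ steps.

For fixed $H$, estimating every correlation between $H$ rewards solves the problem in $\tilde O(A^H/\epsilon^2)$ episodes. The algorithm of [1] avoids the factor $A^H$. It first estimates the span of the contexts, at a cost of order $A^4/\epsilon^4$ times other polynomial factors. It then matches moments on a core set of arms, at a cost of $M^{O(H)}/\epsilon^2$. That paper proves no lower bound and asks for the minimax exponent.

### 1.1 Our Results and Contributions

We work in the short-horizon regime of [1], where $H$ is fixed and $A$ is large, and ask: *how must the number of episodes grow with the number of contexts?*

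Counting parameters suggests $MA/\epsilon^2$, while the analysis in [1] suggests an exponent that grows with $H$. Neither is correct. Let $w\le 1/M$ be a lower bound on the mixing weights. Up to logarithmic factors, we prove the following.

| Horizon | Lower bound | Upper bound | Range in which both hold |
|---|---|---|---|
| odd $H\ge3$ | $M^2A/\epsilon^2$ | $M^2A/\epsilon^2$ | $\epsilon\le w$, $A\ge M^2$ |
| even $H\ge8$ | $M^{2-2/H}A/\epsilon^2$ | $M^{2-2/H}A/\epsilon^2$ | $\epsilon\le wM^{-1/8}$, $A\ge M^{4H+6}$ |
| $H=4,6$ | $M^{2-2/H}A/\epsilon^2$ | $M^{7/4}A/\epsilon^2$ | $\epsilon\le wM^{-1/8}$, $A\ge M^{4H+6}$ |

The lower bound uses Bernoulli rewards and uniform weights. It shows that the $\mathrm{poly}(A)$ term of [1] can be reduced to the entries of the table and, apart from $H=4,6$, no further. The dependence on parity is real: the exponent drops when an odd horizon is lengthened by one step, and returns to $2$ at the next.

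Two further consequences are worth noting.

- For every fixed $H\ge3$, all $A$ and $\epsilon\le w$, there is a polynomial-time algorithm that uses $\tilde O((M^2A+M^4)/\epsilon^2)$ episodes. No exponent of $M$ in this bound grows with $H$.
- For $H=3$ and $\epsilon\le w$, the rate is $\tilde\Theta(A\min(A,M)^2/\epsilon^2)$, with no condition relating $A$ and $M$.

### 1.2 Related Work

**Latent bandits and MDPs.** The closest work is [1]. For reward-mixing MDPs with $S$ states, [2] gives an upper bound with exponent $\min(2M-1,H)$ and a lower bound $(SA)^{\Omega(\sqrt M)}/\epsilon^2$. That lower bound needs many states and does not apply to bandits. For general latent MDPs, [3] obtains $\mathrm{poly}(S,A)^M$. We know of no published lower bound for LMABs that is superlinear in $M$.

**Mixtures of product distributions.** Parities are the usual source of hardness for these mixtures; see [4], which also builds bases of monomials degree by degree. In an LMAB the learner can repeat an arm, which exposes the arms involved in a naively planted parity. We prevent this by using the limited-independence bits of [5] and making the parity weak.

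**Adaptive matrix and tensor completion.** Krishnamurthy and Singh [6] complete a noiseless order-$H$ tensor of rank $M$ from roughly $AM^{H-1/2}$ entries, under incoherence. Bhargava, Ganti and Nowak [7] study pairs of items shown to a mixed population. They select columns of a positive semidefinite matrix by testing for linear dependence, and their bounds under noise depend on its conditioning. Our selection rule is a noisy form of the online rules in [8, 9].

**Other borrowed ideas.** Sample splitting for quadratic functionals goes back at least to [10], and first-order bias correction is standard in semiparametric estimation. Lemma 4.5 is a robust version of Macaulay's bound on the growth of Hilbert functions [11], up to constants. Its proof adapts the entropy method of [12].

## 2 Preliminaries

### 2.1 Problem Setup

**Definition 2.1 (LMAB).** An LMAB has $A$ arms, a known set $\mathcal Z\subset[-1,1]$ of $Z$ reward values, and at most $M$ contexts. At the start of each episode a hidden context $m$ is drawn with probability $w_m$. During the episode, each pull of arm $a$ independently returns $z$ with probability $\mu_m(a,z)$.

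The value $V(\pi)$ of a history-dependent policy is its expected total reward over $H$ steps. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of the maximum.

Fix $w\le1/M$. Let $N^\star$ be the least number of episodes from which some adaptive learner returns an $\epsilon$-optimal policy, with probability at least $2/3$, on every instance with all $w_m\ge w$. For lower bounds we assume $\{0,1\}\subseteq\mathcal Z$. Throughout, $H\ge3$ and $Z$ are fixed, and
$$k=\lfloor H/2\rfloor,\qquad d=H-1,\qquad \alpha=d/k .$$

**Additional notation.** Constants $C,c$ and those in $O(\cdot)$ depend only on $H$ and $Z$. The Euclidean norm is $|\cdot|$. For failure probability $\eta$, let $\iota=C_0\log(2AM/(\epsilon\eta))$. The notation $\tilde O$ hides powers of $\iota$. Every accuracy parameter used below has logarithm $O(\iota)$ in absolute value.

An estimate holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-\iota}$ given the past. Our algorithms rely on $(AM\iota)^{O(1)}$ such estimates. For large $C_0$ they all hold with probability at least $1-\eta$, and we argue on this event. A run is stopped if a list exceeds its stated length, so all episode counts are deterministic bounds.

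### 2.2 Moments as Inner Products

For functions of the context, put $\mathbb E f=\sum_m w_mf(m)$, $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$. This Euclidean space has dimension at most $M$, and
$$\|f\|_\infty\le\|f\|/\sqrt w. \tag{1}$$

A *variable* is a pair $x=(a,z)$, identified with the function $m\mapsto\mu_m(a,z)\in[0,1]$. Let $X$ be the set of $AZ$ variables. A *monomial* of degree $j$ is a tuple in $X^j$, identified with the product of its entries. If $u$ has degree at most $H$, one episode gives a Bernoulli sample with mean $\mathbb Eu$.

For lists $D,D'$ of monomials, we write $c\cdot D=\sum_{u\in D}c_uu$, and $DD'$ for the list of pairwise products. Coefficient vectors are padded with zeros when a list grows.

Using (1) and replacing one factor at a time gives the following fact.

**Fact 2.2.** Let $\gamma\le w$, and let $\|f_i-u_i\|=O(\sqrt\gamma)$ for at most $H$ monomials $u_i$. Then $\|f_i\|_\infty=O(1)$ and $\|\prod f_i-\prod u_i\|=O(\sqrt\gamma)$.

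A trajectory is a tuple $\mathbf x=((a_t,z_t))_{t\le H}\in X^H$. Let $\pi(\mathbf x)$ be the product of the probabilities with which $\pi$ chooses its actions along $\mathbf x$. Then
$$V(\pi)=\sum_{\mathbf x}\pi(\mathbf x)\Big(\sum_t z_t\Big)\mathbb E[x_1\cdots x_H],\qquad \sum_{\mathbf x}\pi(\mathbf x)=Z^H. \tag{2}$$
As in [1, Lemma 3.5], it therefore suffices to estimate all moments of degree $H$ within $\epsilon/(2HZ^H)$. Backward induction then maximizes the estimated version of (2) and gives an $\epsilon$-optimal policy.

**Lemma 2.3.** Let $\gamma\le1\le R$.

(a) Let $D$ be a list of monomials of degree at most $H$. From $O(|D|R^2\iota/\gamma^2)$ episodes, $\mathbb E[c\cdot D]$ can be estimated within $\gamma$ w.h.p., for each $c$ with $|c|\le R$ that is fixed beforehand. The same episodes serve all $c$.

(b) Let a list of monomials of degree at most $k$ grow adaptively to length at most $n$. From $O(n^3\iota/\gamma^2)$ episodes, we can maintain a symmetric estimate of its Gram matrix that w.h.p. always has operator-norm error at most $\gamma$.

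### 2.3 Ridge Distance

For a vector $f$ and a list $D$ in a Euclidean space, define
$$\mathrm{dist}_\lambda(f;D)^2=\min_c\big\{\|f-c\cdot D\|^2+\lambda|c|^2\big\}=\lambda\Big\langle f,\big(\lambda I+\textstyle\sum_{u\in D}uu^\top\big)^{-1}f\Big\rangle .$$
This is a norm in $f$, and it is at most $\|f\|$. We use the standard determinant bound.

**Lemma 2.4.** Let $u_1,\dots,u_T$ have norm at most $R$ in a space of dimension $n$. If $\mathrm{dist}_\lambda(u_i;u_1,\dots,u_{i-1})^2\ge\lambda$ for all $i$, then $T=O(n\log(2+R^2/\lambda))$.

### 2.4 Limited Independence and Entropy

We use two published results.

**Theorem 2.5 ([5]).** For all $n,k\ge1$ there is a uniform probability space of size at most $2(2n)^k$ that carries $n$ unbiased, $(2k+1)$-wise independent bits.

A density matrix $\sigma$ is positive semidefinite with trace one. Its entropy is $\mathrm{Ent}(\sigma)=-\mathrm{tr}\,\sigma\log\sigma$. On a tensor product, $\sigma_I$ denotes its partial trace over the factors outside $I$.

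**Theorem 2.6 (Quantum Shearer inequality [13]; see [14, Corollary III.1]).** Let $\sigma$ be a density matrix on a product of $d$ finite-dimensional spaces. If each index lies in at least $k$ sets of a family $\mathcal I$, then $k\,\mathrm{Ent}(\sigma)\le\sum_{I\in\mathcal I}\mathrm{Ent}(\sigma_I)$.

## 3 A Lower Bound for Learning LMABs

### 3.1 The Hard Instances

Let
$$n=\Big\lfloor\tfrac12\min\{A,(M/2^H)^{1/k}\}\Big\rfloor,\qquad \epsilon\le4^{-(H+2)}H^{-3},\qquad \zeta=2^{H+1}\epsilon .$$
We take $A$ and $M$ large enough that $n\ge H$. There are $n$ *signal arms* and $B=A-n\ge A/2$ *payoff arms*. Rewards lie in $\{0,1\}$.

In the reference instance $\mathcal B_0$, the context is a uniform point of the space in Theorem 2.5. Signal arm $i$ always returns the $i$-th bit of the context. Every payoff arm returns a fair coin.

A *hypothesis* $h=(U,b)$ consists of a set $U$ of $d$ signal arms and a payoff arm $b$. There are $K=B\binom nd$ hypotheses. The instance $\mathcal B_h$ differs from $\mathcal B_0$ in two ways.

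1. The context includes $d$ new independent unbiased bits, which replace the bits of the arms in $U$.
2. Arm $b$ has mean $\frac12+\zeta\chi$, where $\chi=(-1)^{\text{sum of the bits in }U}$.

This instance has at most $2^H(2n)^k\le M$ equally likely contexts, so all its weights are at least $w$.

### 3.2 Information and Value

Let $E_h$ be the event that an episode pulls exactly the $H$ arms in $U\cup\{b\}$. These events are disjoint for distinct $h$. Let $F_b$ be the event that $b$ is pulled at least twice.

**Lemma 3.1.** Under any policy, the trajectory law in $\mathcal B_h$ has a density $R_h$ with respect to that in $\mathcal B_0$, and
$$|R_h-1|\le2\zeta\,\mathbf 1_{E_h}+4\zeta^2H^2\,\mathbf 1_{F_b}.$$

So the learner must either guess the whole hypothesis or rely on a signal of size $\zeta^2$. A good policy cannot ignore the hypothesis, because $\mathcal B_0$ has many optimal policies and the parity breaks the tie between them.

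**Lemma 3.2.** If $\pi$ is $\epsilon$-optimal in $\mathcal B_h$, then $\mathbb P_0^\pi(E_h)\ge1/(2^{H+1}H)$.

Together these give the lower bound.

**Theorem 3.3.** For $A,M\ge C$ and $\epsilon\le c$,
$$N^\star\ge c\,\frac{A}{\epsilon^2}\,\min\{A^{H-1},\,M^{\alpha},\,\epsilon^{-2}\}.$$

For $\epsilon\le1/M$ the last entry of the minimum can be dropped. In particular, the naive bound $\tilde O(A^H/\epsilon^2)$ is then already optimal for $M=A^{\lfloor H/2\rfloor}$ contexts.

## 4 Matching Upper Bounds

We replace each variable by a linear combination of a few core variables, and then correct the resulting error to first order. Fix $x_1,\dots,x_H$ and any functions $\ell_1,\dots,\ell_H$. Put $r_t=x_t-\ell_t$ and $v_t=\prod_{s\ne t}x_s$. Expanding $\prod_t(x_t-r_t)$ gives
$$\mathbb E\prod_tx_t=\mathbb E\prod_t\ell_t+\sum_t\langle r_t,v_t\rangle-\sum_{|J|\ge2}(-1)^{|J|}\,\mathbb E\Big[\prod_{t\in J}r_t\prod_{t\notin J}x_t\Big]. \tag{3}$$
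The first term involves only the core, and the last is of second order. The middle term determines the cost per arm.

### 4.1 Linear Surrogates for the Arms

**Lemma 4.1.** Let $\lambda\le1$. There is an online procedure that maintains a list $S$ of $O(M\iota)$ variables, at a total cost of $\tilde O(M^3/\lambda^2)$ episodes. It processes adaptively chosen variables $x$ one at a time, possibly appending them to $S$, in either of two modes.

(a) *Accurate mode* uses $\tilde O(M^2/\lambda^2)$ episodes per variable. It returns $\theta_x$ with $|\theta_x|\le4$ and $\|x-\theta_x\cdot S\|\le3\sqrt\lambda$.

(b) *Cheap mode* uses $\tilde O(M^{3/2}/\lambda^2)$ episodes per variable. It returns vectors $\theta_{x,1},\dots,\theta_{x,H}$ of norm $O(\sqrt M\iota)$ with
$$x-\theta_{x,t}\cdot S=r_x-e_{x,t}.$$
Given the samples used to select $S$, the function $r_x$ is fixed, $\|r_x\|\le3\sqrt\lambda$, and the $e_{x,t}$ are independent. For every function $g$ independent of $e_{x,t}$, w.h.p.
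$$|\langle e_{x,t},g\rangle|\le\sqrt{2\iota\lambda}\;M^{-1/4}\,\|g\|. \tag{4}$$

**Definition 4.2.** A list $\mathcal D$ of monomials of degree $d$ is a *$\kappa$-test set* if, for every $v\in X^d$, we know a combination $\tilde v=c_v\cdot\mathcal D$ with $|c_v|=O(1)$ and $\|v-\tilde v\|=O(\sqrt\kappa)$.

By Lemma 2.3(a), estimating $\langle x,\tilde v\rangle$ within $\delta$ for all $x$ and $v$ costs $\tilde O(A|\mathcal D|/\delta^2)$ episodes. We therefore want $|\mathcal D|$ to be about $M^\alpha$.

### 4.2 Any Horizon: Test Sets of Size $M^2$

Inner products between monomials of degree at most $k$ are observable. This lets us compress each such degree to about $M$ monomials.

**Lemma 4.3.** Let $\delta\le w$, and run accurate mode at level $\delta$ on all variables. Put $D_1=S$ and $L(x)=\theta_x\cdot S$. With $\tilde O(M^4/\delta^2)$ further episodes, and none if $k=1$, we obtain for each $j\le k$:

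- a list $D_j$ of $O(M\iota)$ monomials of degree $j$;
- for each $u\in X^j$, a combination $L(u)=c_u\cdot D_j$ with $|c_u|=O(1)$ and $\|u-L(u)\|=O(\sqrt\delta)$.

Write $v\in X^d$ as $v'v''$, with degrees $k$ and $d-k\le k$, and set $\tilde v=L(v')L(v'')$. By Fact 2.2, $D_kD_{d-k}$ is a $\delta$-test set of size $\tilde O(M^2)$. The same lists handle the first term of (3).

**Lemma 4.4.** With $\tilde O(M^{\min(H,4)}/\delta^2)$ further episodes, we can estimate $\mathbb E\prod_tL(x_t)$ within $O(\delta)$ for all tuples in $X^H$.

### 4.3 Even Horizons: Test Sets of Size $M^{2-2/H}$

When $H$ is even, $d=2k-1$, so any two blocks of $k$ positions in a test overlap. The next lemma exploits this overlap. For a list $S$ of $n$ variables and a tensor $p\in(\mathbb R^n)^{\otimes j}$, write $p(S)$ for the function $p\cdot S^j$.

**Lemma 4.5.** Suppose we have a symmetric estimate of the Gram matrix of $S^k$ with operator-norm error at most $\tau$. From it we can compute a subspace $W\subseteq(\mathbb R^n)^{\otimes d}$ with $\dim W\le(2eM)^\alpha$ such that
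$$\|p(S)\|\le C\,n^{d/2}\log(2n)\sqrt\tau\,|p|\qquad\text{for all }p\perp W .$$

**Lemma 4.6.** For $\kappa\le w$, a $\kappa$-test set of size $O(M^\alpha\iota)$ can be found with $\tilde O((M^2A+M^{4H+7})/\kappa^2)$ episodes.

Taking $\kappa$ of order $\epsilon$ would again cost $M^2A/\epsilon^2$. However, the error of the test set enters (3) only through its product with $r_t$. We can thus make the test set coarser and the surrogates finer, using cheap mode for the latter.

### 4.4 Main Result

**Algorithm 1.** There are two variants.

**Step 1: Surrogates and tests.**

- *Variant I.* Set $\delta=c\epsilon$. Apply Lemma 4.3, and use $\mathcal D=D_kD_{d-k}$ and $\ell_t=L(x_t)$.
- *Variant II.* Set $\delta=c\epsilon/\iota$. Obtain $\mathcal D$ from Lemma 4.6 with $\kappa=\delta M^{1/8}$. Then run cheap mode afresh on all variables at level $\lambda=\delta M^{-1/8}$, and use $\ell_t=\theta_{x_t,t}\cdot S$.

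**Step 2: Corrected moments.** For every tuple in $X^H$, estimate within $O(\delta)$ the quantity
$$\mathbb E\prod_t\ell_t+\sum_t\big(\langle x_t,\tilde v_t\rangle-\langle\ell_t,\tilde v_t\rangle\big). \tag{5}$$

**Step 3: Planning.** Substitute these estimates for the moments in (2) and return a maximizing policy.

**Theorem 4.7.** With probability at least $1-\eta$, Algorithm 1 returns an $\epsilon$-optimal policy in each of the following cases.

(I) If $\epsilon\le w$, Variant I uses $\tilde O\big((M^2A+M^{\min(H,4)})/\epsilon^2\big)$ episodes. For fixed $H$ it runs in polynomial time.

(II) If $H$ is even and $\epsilon\le wM^{-1/8}$, Variant II uses $\tilde O\big((M^{\max(\alpha,7/4)}A+M^{4H+7})/\epsilon^2\big)$ episodes.

Note that $\alpha\ge7/4$ for even $H\ge8$. Combining this theorem with Theorem 3.3, and with the naive bound when $H=3$ and $A\le M$, gives the minimax rates.

**Corollary 4.8.** Let $A,M\ge C$ and $\epsilon\le c$.

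- If $H=3$ and $\epsilon\le w$, then $N^\star=\tilde\Theta(A\min(A,M)^2/\epsilon^2)$.
- If $H$ is odd, $\epsilon\le w$ and $A\ge M^2$, then $N^\star=\tilde\Theta(M^2A/\epsilon^2)$.
- If $H\ge8$ is even, $\epsilon\le wM^{-1/8}$ and $A\ge M^{4H+6}$, then $N^\star=\tilde\Theta(M^{2-2/H}A/\epsilon^2)$.

## 5 Conclusion and Future Work

At a fixed horizon and high accuracy, the cost per arm of learning an LMAB is governed by $M^{(H-1)/\lfloor H/2\rfloor}$, the number of tests that $M$ contexts can make indistinguishable. Several cases are not settled here.

**Remaining horizons.** For $H=4$ and $H=6$ we only place the exponent in $[3/2,7/4]$ and $[5/3,7/4]$. We do not treat $H=2$.

**Coarse accuracy and rare contexts.** Our upper bounds use (1). For larger $\epsilon$ one can run Variant I at accuracy $w$, which costs a polynomial in $1/w$, as in [1]. We do not know the exact rate in that range.

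**Growing horizons.** Our constants depend on $H$, and we have not optimized them. The results therefore do not decide the conjecture of [1] on exponential dependence when $H$ grows with $M$. The additive term in Variant II is also probably far from optimal, and we make no claim about its running time.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 2.3

Estimate each moment by averaging $N_0$ fresh samples, and let $\xi$ be the vector of errors. Its entries are independent and sub-Gaussian with variance proxy $1/(4N_0)$. Hence, for any fixed $c$, w.h.p.
$$|c\cdot\xi|\le|c|\sqrt{\iota/N_0}. \tag{6}$$
This proves (a).

For (b), estimate the new row whenever the list grows. Let $\Xi$ be the final symmetric error matrix, padded with zeros to size $n\times n$. For a fixed unit vector $z$, the sum $z^\top\Xi z$ is a sub-Gaussian martingale with total variance proxy at most $1/N_0$. A union bound over a $\frac14$-net of size $9^n$ gives $\|\Xi\|_{\rm op}=O(\sqrt{n\iota/N_0})$ w.h.p. Earlier error matrices are principal submatrices of $\Xi$. Take $N_0=O(n\iota/\gamma^2)$. ∎

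### A.2 Proof of Lemma 2.4

Each $u_i$ at least doubles $\det(I+\lambda^{-1}\sum_j u_ju_j^\top)$. Bounding the determinant by the trace gives $2^T\le(1+TR^2/(n\lambda))^n$. With $s=T/n$, this implies $2^s\le(1+s)(1+R^2/\lambda)$, and the claim follows. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.1

In both instances, any $H$ signal bits are independent and unbiased, because $H\le2k+1$. The policy factors cancel in the likelihood ratio. Put $s_t=2z_t-1$. Then
$$R_h=\mathbb E\Big[\prod_{t:\,a_t=b}(1+2\zeta\chi s_t)\ \Big|\ \text{the signal bits seen on the trajectory}\Big].$$

If $b$ is never pulled, then $R_h=1$. On $E_h$, the arm $b$ is pulled once and $|R_h-1|=2\zeta$.

In the remaining case, $b$ is pulled and some arm of $U$ is not. The bit of that arm is independent of everything conditioned on, so $\chi$ is a uniform sign. Only even powers of $\zeta$ survive in the product. Thus $R_h=1$ if $b$ is pulled once. Otherwise $|R_h-1|\le\cosh(2\zeta H)-1\le4\zeta^2H^2$, since $2\zeta H\le1$. ∎

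### B.2 Proof of Lemma 3.2

In $\mathcal B_0$, if all earlier rewards were zero, then any arm returns zero with probability at least $1/2$. Hence $\mathbb P_0^\pi(z_t=0)\ge2^{-t}$, and every policy has value at most $V^\circ=\sum_{t\le H}(1-2^{-t})$.

Consider the policy that tries the arms of $U$ in turn and stays with the first one that returns $1$. If all $d$ return $0$, it pulls $b$ at the last step. Its value in $\mathcal B_0$ is $V^\circ$. It pulls $b$ with probability $2^{-d}$, and then $\chi=1$. So its value in $\mathcal B_h$ is $V^\circ+2^{-d}\zeta=V^\circ+4\epsilon$.

If $\pi$ is $\epsilon$-optimal in $\mathcal B_h$, Lemma 3.1 gives
$$V^\circ+3\epsilon\le V_h(\pi)\le V_0(\pi)+H\,\mathbb E_0^\pi|R_h-1|\le V^\circ+2\zeta H\,\mathbb P_0^\pi(E_h)+4\zeta^2H^3 .$$
The bound on $\epsilon$ gives $4\zeta^2H^3\le\epsilon$. Therefore $\mathbb P_0^\pi(E_h)\ge\epsilon/(\zeta H)=1/(2^{H+1}H)$. ∎

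### B.3 Proof of Theorem 3.3

We have $|R_h-1|\le\frac12$, and $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$. Since $E_h$ and $F_b$ are disjoint, every policy satisfies
$$\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_h^\pi)\le\mathbb E_0^\pi(R_h-1)^2\le4\zeta^2\,\mathbb P_0^\pi(E_h)+16\zeta^4H^4\,\mathbb P_0^\pi(F_b).$$
A trajectory lies in at most one event $E_h$ and at most $H$ events $F_b$. The average of this divergence over $h$ is therefore at most
$$\beta=4\zeta^2/K+16H^5\zeta^4/B .$$

Now consider a learner that uses $N$ episodes. By the chain rule, the average divergence between its full transcripts in $\mathcal B_0$ and in $\mathcal B_h$ is at most $N\beta$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{N\beta/2}$.

By Lemma 3.2 and the disjointness of the $E_h$, any one policy is $\epsilon$-optimal for at most $2^{H+1}H$ hypotheses. This is at most $K/6$ when $A\ge C$. Averaging the success probability over $h$ gives
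$$2/3\le1/6+\sqrt{N\beta/2},$$
so $N\ge1/(2\beta)$. Finally, $B\ge A/2$ and $K\ge(A/2)(n/d)^d\ge cA\min\{A^d,M^\alpha\}$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 4.1

Let $n=O(M\iota)$, with $n\ge M$, exceed the bound of Lemma 2.4 for dimension $M$ and $R=1$. Let $G$ be the Gram matrix of $S$. By Lemma 2.3(b), we maintain $\hat G$ with $\|\hat G-G\|_{\rm op}\le\lambda/2$ at a cost of $\tilde O(M^3/\lambda^2)$. Put $\Lambda=(\hat G+\lambda I)^{-1}$, so that $0\prec\Lambda\preceq(G+\frac\lambda2I)^{-1}\preceq\frac2\lambda I$.

**Selection.** For the current variable $x$, let $y=(\langle x,s\rangle)_{s\in S}$ and $\theta^\circ=\Lambda y$. Define
$$q=\|x\|^2-y^\top\Lambda y=\min_c\big\{\|x-c\cdot S\|^2+c^\top(\hat G-G+\lambda I)c\big\}.$$
The minimum is attained at $\theta^\circ$. Hence
$$\|x-\theta^\circ\cdot S\|^2+\tfrac\lambda2|\theta^\circ|^2\le q\le\tfrac32\,\mathrm{dist}_\lambda(x;S)^2. \tag{7}$$

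Using $N_0=\lceil C\iota\sqrt n/\lambda^2\rceil$ samples per entry, form an estimate $\|x\|^2+\xi_0$ of $\|x\|^2$ and two independent estimates $y+\xi$ and $y+\xi'$ of $y$. This costs $\tilde O(M^{3/2}/\lambda^2)$ episodes. Let
$$\hat q=\|x\|^2+\xi_0-(y+\xi)^\top\Lambda(y+\xi').$$
Then $\hat q-q=\xi_0-\theta^\circ\cdot\xi-\theta^\circ\cdot\xi'-\xi^\top\Lambda\xi'$.

Apply (6) to each term, conditioning on $\xi'$ for the last. We have $|\xi'|\le\sqrt{n\iota/N_0}$, and $|\theta^\circ|\le\sqrt{2q/\lambda}$ by (7). For large $C$ this gives
$$|\hat q-q|\le\Big(1+2\sqrt{2q/\lambda}\Big)\sqrt{\iota/N_0}+\frac{2\iota\sqrt n}{\lambda N_0}\le\frac{q+\lambda}4 .$$

If $\hat q>3\lambda$, append $x$ to $S$ and represent it exactly by a unit vector. In this case $q>2\lambda$, so (7) gives $\mathrm{dist}_\lambda(x;S)^2>\lambda$ before the append. By Lemma 2.4, $|S|\le n$ at all times.

If $\hat q\le3\lambda$, then $q\le5\lambda$. By (7), $r_x=x-\theta^\circ\cdot S$ satisfies $\|r_x\|^2\le5\lambda$, and $|\theta^\circ|^2\le10$.

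**Regression.** In the second case, take a fresh estimate $y+\xi$ with $N_1$ samples per entry. Return $\theta=\theta^\circ+\Lambda\xi$, and put $e=(\Lambda\xi)\cdot S$. Then $x-\theta\cdot S=r_x-e$.

For a function $g$, let $y_g=(\langle g,s\rangle)_{s\in S}$. Then $\langle e,g\rangle=\xi\cdot\Lambda y_g$, and
$$|\Lambda y_g|^2\le\tfrac2\lambda\,y_g^\top(G+\tfrac\lambda2I)^{-1}y_g\le\tfrac2\lambda\|g\|^2 .$$
The last step holds because $\mathrm{dist}_{\lambda/2}(g;S)^2\ge0$. By (6), w.h.p.
$$|\langle e,g\rangle|\le\sqrt{\frac{2\iota}{\lambda N_1}}\,\|g\|,\qquad|\theta-\theta^\circ|\le\frac2\lambda\sqrt{\frac{n\iota}{N_1}} .$$

For (a), take $N_1=\lceil16n\iota/\lambda^2\rceil$. Then $|\theta-\theta^\circ|\le\frac12$. Applying the first bound to an orthonormal basis gives $\|e\|^2\le2M\iota/(\lambda N_1)\le\lambda/4$. Both claims follow.

For (b), take $N_1=\lceil\sqrt M/\lambda^2\rceil$ and repeat the regression independently $H$ times. ∎

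### C.2 Proof of Lemma 4.3

We use induction on $j$. The case $j=1$ is Lemma 4.1(a).

For $u=u'x$ of degree $j\ge2$, put $f_u=L(u')L(x)$. By Fact 2.2, $\|f_u-u\|\le C_1\sqrt\delta$ for a constant $C_1$. The function $f_u$ is a combination of the list $F=D_{j-1}D_1$, with coefficients of norm $O(1)$. This list has size $\tilde O(M^2)$.

Start with $D_j$ empty, and let $n=O(M\iota)$ be the bound from Lemma 2.4. We maintain three kinds of estimates, all of which involve moments of degree $2j\le H$.

- Each $\|f_u\|^2$, within $\delta/4$. Lemma 2.3(a) on the list $FF$ gives these for $\tilde O(M^4/\delta^2)$ episodes.
- The Gram matrix of $D_j$, within $\delta/4$ in operator norm. This costs $\tilde O(M^3/\delta^2)$.
- Each $\langle f_u,s\rangle$ for $s\in D_j$, within $\delta/(4\sqrt n)$. Lemma 2.3(a) on the list $sF$ gives these for $\tilde O(M^3/\delta^2)$ episodes per appended $s$.

Process the monomials $u$ in any order. Let $\Phi(c)=\|f_u-c\cdot D_j\|^2+\delta|c|^2$, and let $\hat\Phi$ be the same quadratic with estimated coefficients. Then
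$$|\hat\Phi(c)-\Phi(c)|\le\tfrac\delta4(1+|c|)^2\le\tfrac12(\delta+\Phi(c)).$$

If $\min\hat\Phi\le2(C_1+1)^2\delta$, let $c_u$ be the minimizer. Then $\Phi(c_u)=O(\delta)$, which gives both required bounds.

Otherwise $\min\Phi\ge(C_1+1)^2\delta$, and so
$$\mathrm{dist}_\delta(u;D_j)\ge\mathrm{dist}_\delta(f_u;D_j)-C_1\sqrt\delta\ge\sqrt\delta .$$
In this case append $u$ to $D_j$ and set $L(u)=u$. By Lemma 2.4 this happens at most $n$ times. ∎

### C.3 Proof of Lemma 4.4

Start from $\prod_tL(x_t)$. Merge the first $k$ factors into one by successive replacements of $L(u)L(x)$ with $L(ux)$. Do the same with the next $k$ factors. At most three factors remain.

One replacement decreases the expectation by $\mathbb E[\rho g]$. Here $\rho=L(u)L(x)-L(ux)$, and $g$ is the product of the other current factors. By Fact 2.2, $\|\rho\|=O(\sqrt\delta)$ and $\|g-v\|=O(\sqrt\delta)$, where $v$ is the monomial on the other positions.

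The degree of $v$ is at most $H-2\le2k$. Write $v=v'v''$ with both degrees at most $k$, and let $L$ of the empty monomial be $1$. Then $\|g-L(v')L(v'')\|=O(\sqrt\delta)$. By Cauchy–Schwarz,
$$\mathbb E[\rho g]=\mathbb E[\rho\,L(v')L(v'')]+O(\delta).$$

Up to an error $O(\delta)$, the quantity $\mathbb E\prod_tL(x_t)$ is thus a signed sum of $O(1)$ expectations. Each is the expectation of a product of at most four functions $L(\cdot)$, of total degree $H$. Such a product is a combination of one of $O(1)$ product lists of size $\tilde O(M^4)$, with coefficients of norm $O(1)$. Lemma 2.3(a) finishes the proof. If $H=3$, there are no merges, and the only list is $D_1D_1D_1$. ∎

### C.4 Proof of Lemma 4.5

Let $G$ be the Gram matrix of $S^k$ and $\hat G$ its estimate. Let $\Pi$ project onto the eigenvectors of $\hat G$ with eigenvalue above $\tau$. Since $\mathrm{rank}\,G\le M$, Weyl's inequality gives $\mathrm{rank}\,\Pi\le M$. For $q\in\ker\Pi$,
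$$\|q(S)\|^2=q^\top Gq\le2\tau|q|^2 .$$

Let $I$ range over the $d$ cyclic intervals of length $k$ in $\{1,\dots,d\}$. Let $\Pi_I$ act as $\Pi$ on the tensor factors in $I$, and as the identity on the others. Put
$$Q=\sum_I(\mathrm{Id}-\Pi_I),\qquad\vartheta=\frac1{k\log(2n)} .$$
Let $W$ be the span of the eigenvectors of $Q$ with eigenvalue below $\vartheta$.

**Tensors orthogonal to $W$.** Take any tensor $p'$, and slice $(\mathrm{Id}-\Pi_I)p'$ along the $d-k$ indices outside $I$. Each slice lies in $\ker\Pi$. On evaluation it is multiplied by a monomial, which is bounded by $1$. Cauchy–Schwarz over the slices gives
$$\|((\mathrm{Id}-\Pi_I)p')(S)\|\le\sqrt{2\tau n^{d-k}}\,|p'| .$$
If $p\perp W$, then $p=Qp'$ with $|p'|\le|p|/\vartheta$. Summing over $I$ proves the stated bound.

**Dimension.** Suppose $W\ne0$, and let $\sigma$ be the projector onto $W$ divided by $\dim W$. Then $\mathrm{Ent}(\sigma)=\log\dim W$. For each $I$,
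$$\mathrm{tr}\,\sigma_I(\mathrm{Id}-\Pi)\le\mathrm{tr}\,\sigma Q\le\vartheta .$$

The entropy of a density matrix is at most the Shannon entropy of its diagonal in any orthonormal basis. In an eigenbasis of $\Pi$, the diagonal of $\sigma_I$ has $n^k$ entries. All but $\vartheta$ of its mass lies on at most $M$ of them. Therefore
$$\mathrm{Ent}(\sigma_I)\le\log2+\log M+\vartheta k\log n\le\log(2eM).$$
Each index lies in exactly $k$ intervals. Theorem 2.6 gives $k\log\dim W\le d\log(2eM)$. ∎

### C.5 Proof of Lemma 4.6

Put $\tau=\kappa/(M\iota)^{H+3}$. Run accurate mode at level $\kappa$ on all variables, obtaining a list $S_0$ and vectors $\theta_x$. Start a second, *fine* run of accurate mode at level $\tau$. Its list $S_1$ is initially empty, and it receives variables only on demand. Let $S$ be the concatenation of $S_0$ and $S_1$. Its length is $n=O(M\iota)$.

**Procedure.** We work in phases. At the start of a phase, estimate the Gram matrices of $S$ and $S^k$ within $\tau$ in operator norm. Call the first estimate $\hat G_1$. Compute $W$ from Lemma 4.5, and let $P$ be the projector onto $W$. Reset $\mathcal D$ to the empty list. Each monomial $u$ added to $\mathcal D$ will carry a tensor $p_u$.

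Call $a\in\mathbb R^n$ *admissible* for $x$ if
$$|a|\le4\qquad\text{and}\qquad(a-\theta_x)^\top\hat G_1(a-\theta_x)\le100\kappa .$$
Scan all $v=(x_1,\dots,x_d)\in X^d$, and apply one of the following two rules.

1. Suppose there are vectors $a_t$, admissible for $x_t$, with
$$\mathrm{dist}_\tau\big(P(a_1\otimes\cdots\otimes a_d);\,(Pp_u)_{u\in\mathcal D}\big)^2\le\tau .$$
Then let $c_v$ be the minimizing coefficient vector in this distance.
2. Otherwise, send $x_1,\dots,x_d$ to the fine run, which returns $b_1,\dots,b_d$. If $S_1$ has grown, start a new phase. If not, append $v$ to $\mathcal D$, with $p_v=b_1\otimes\cdots\otimes b_d$ and $\tilde v=v$.

There are $O(M\iota)$ phases. We output the result of the last one, whose scan is complete.

**Size.** When $v$ is appended, $|b_t|\le4$ and $\|(b_t-\theta_{x_t})\cdot S\|\le6\sqrt\kappa$. The estimated quadratic form is then at most $36\kappa+64\tau\le100\kappa$, so $b_t$ is admissible. Since rule 1 did not apply, $Pp_v$ has squared ridge distance more than $\tau$ from the earlier vectors. Lemma 2.4 in the space $W$ gives $|\mathcal D|=O(M^\alpha\iota)$ in every phase.

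**Accuracy.** Suppose rule 1 applies to $v$, and put $p=a_1\otimes\cdots\otimes a_d-\sum_uc_v(u)\,p_u$. Then
$$|c_v|\le1,\qquad|Pp|\le\sqrt\tau,\qquad|p|\le4^d\big(1+\sqrt{|\mathcal D|}\big)=O(M\iota).$$
Monomials are bounded by $1$, so $\|(Pp)(S)\|\le n^{d/2}\sqrt\tau$. Applying Lemma 4.5 to $p-Pp$ gives
$$\|p(S)\|=O\big((M\iota)^{d/2+2}\sqrt\tau\big)=O(\sqrt\kappa).$$

Admissibility implies $\|x_t-a_t\cdot S\|=O(\sqrt\kappa)$. By Fact 2.2, $\|v-\prod_t(a_t\cdot S)\|=O(\sqrt\kappa)$. In the same way, $\|u-p_u(S)\|=O(\sqrt\tau)$ for each $u\in\mathcal D$. Weighted by $c_v$, these last errors sum to $O(\sqrt{|\mathcal D|\tau})=O(\sqrt\kappa)$. Hence $\|v-c_v\cdot\mathcal D\|=O(\sqrt\kappa)$.

**Cost.** The first run costs $\tilde O((M^2A+M^3)/\kappa^2)$. By Lemma 2.3(b), the Gram matrices cost $\tilde O(M^{3k+1}/\tau^2)$ over all phases. The fine run receives $\tilde O(M^3)$ variables and costs $\tilde O(M^5/\tau^2)$. The last two terms are $\tilde O(M^{4H+7}/\kappa^2)$. ∎

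### C.6 Proof of Theorem 4.7

By (3), the true moment minus (5) equals
$$\sum_t\langle r_t,v_t-\tilde v_t\rangle-\sum_{|J|\ge2}(-1)^{|J|}\,\mathbb E\Big[\prod_{t\in J}r_t\prod_{t\notin J}x_t\Big]. \tag{8}$$
In each case we bound (8) and count the episodes.

**Case I.** Here $\|r_t\|\le3\sqrt\delta$, and $\|r_t\|_\infty\le3$ by (1). Also $\|v_t-\tilde v_t\|=O(\sqrt\delta)$. By Cauchy–Schwarz, each term of (8) is $O(\delta)$. For small $c$, all moments are therefore estimated within $\epsilon/(2HZ^H)$.

Step 1 costs $\tilde O((M^2A+M^{\min(H,4)})/\delta^2)$. Lemma 4.4 estimates the first term of (5). Lemma 2.3(a), applied to the lists $x\mathcal D$ for $x\in X$ and to $S\mathcal D$, estimates the other terms with $\tilde O((M^2A+M^3)/\delta^2)$ episodes. The computation consists of linear algebra in dimension $\mathrm{poly}(M,\iota)$ for each of $O(A^H)$ monomials, followed by backward induction.

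**Case II.** We have $\kappa\le w$, $\iota\lambda\le w$ and $\lambda\kappa=\delta^2$. Condition on the test set and on the samples used to select $S$. Fix a tuple and write $r_t=\bar r_t-e_t$, where $\bar r_t=r_{x_t}$ and $e_t=e_{x_t,t}$. The functions $e_1,\dots,e_H$ are independent, even if the tuple repeats a variable.

Apply (4) to an orthonormal basis, and also to the functions $\mathbf 1_m/w_m$, which have norm $w_m^{-1/2}$. This gives
$$\|e_t\|\le\sqrt{2\iota\lambda}\,M^{1/4},\qquad\|e_t\|_\infty\le\sqrt{2\iota\lambda/w}=O(1).$$
Together with (1), we get $\|r_t\|_\infty=O(1)$.

The function $v_t-\tilde v_t$ is independent of $e_t$. Cauchy–Schwarz for $\bar r_t$ and (4) for $e_t$ give
$$|\langle r_t,v_t-\tilde v_t\rangle|=O(\sqrt{\iota\lambda\kappa})=O(\sqrt\iota\,\delta).$$

For a term with $|J|\ge2$, choose distinct $s,t\in J$, and let $g$ be the product of the other $H-2$ factors. Then $\|g\|_\infty=O(1)$, and $g$ is independent of $(e_s,e_t)$. Up to sign, the term equals
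$$\langle\bar r_s,g\bar r_t\rangle-\langle e_s,g\bar r_t\rangle-\langle e_t,g\bar r_s\rangle+\langle e_s,ge_t\rangle .$$
The first summand is $O(\lambda)$. The next two are $O(\sqrt\iota\,\lambda)$ by (4). Again by (4), the last is
$$O\big(\sqrt{\iota\lambda}\,M^{-1/4}\|e_t\|\big)=O(\iota\lambda).$$
Thus (8) is $O(\iota\delta)=O(c\epsilon)$, which suffices for small $c$.

The costs are as follows.

- The test set takes $\tilde O((M^2A+M^{4H+7})/\kappa^2)=\tilde O((M^{7/4}A+M^{4H+7})/\delta^2)$ episodes.
- Cheap mode takes $\tilde O((M^{3/2}A+M^3)/\lambda^2)=\tilde O((M^{7/4}A+M^4)/\delta^2)$.
- The terms $\langle x_t,\tilde v_t\rangle$ take $\tilde O(M^\alpha A/\delta^2)$, by Lemma 2.3(a).
- The other terms of (5) are combinations of $S^H$ and $S\mathcal D$, with coefficient norms $\tilde O(M^{H/2})$ and $\tilde O(M^{1/2})$. By Lemma 2.3(a) they take $\tilde O(M^{2H}/\delta^2)$.

Adding these gives the stated bound. ∎
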